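# Learning Conjunctions of ReBAC Policy DFAs from Chosen Requests: A Sharp Threshold in the Number of Patterns per Request

Claude

*Autonomous unpublished manuscript*

Iyer and Masoumzadeh learn a relationship-based access control (ReBAC) policy from a black-box system as a deterministic finite automaton (DFA). Their framework misses rules that require several relationship patterns at once, and its main obstacle is that one access request may match many patterns. We show that once conjunctions are allowed, such requests become necessary, and we determine how many patterns they must match. We study conjunctions of $c$ policy DFAs, each reaching at most $w$ states on words of any one length. The learner has an equivalence oracle that returns minimal counterexamples, and it can choose the set of at most $q$ patterns that a request matches. We give a randomized learner that runs in expected polynomial time when $q\ge(w+1)\ln c+2c$. Conversely, let $c=\lceil w^\gamma\rceil$ for a constant $0<\gamma\le1$, and let $q\le(1-\varepsilon)w\ln c$. Then every learner whose hypotheses are polynomial-size conjunctions of DFAs needs $\exp(c^{\Omega(1)})$ queries, even with unlimited computation. This lower bound uses $w-1$ relationship labels; with two labels it holds at half the threshold.

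CCS Concepts: • **Security and privacy** → **Access control**; • **Theory of computation** → **Query learning**

Additional Key Words and Phrases: Relationship-based access control, conjunctive rules, model learning, lower bounds

## 1 INTRODUCTION

Deployed systems often enforce policies that nobody has written down. Model learning offers a way to recover such a policy from the system's decisions. Iyer and Masoumzadeh [9] applied it to ReBAC policies that permit a request when *some* path from the user to the resource spells a pattern accepted by a policy DFA.

Their experiments expose a limit of this model. The social network Elgg has a rule under which a user sees a comment when she is a friend of both its author and the author of the post. Their learner cannot express this conjunction, and that one missing rule produces a false negative rate of 0.63 [9, Section 10.3]. Conjunctive rules are left there as future work.

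Their analysis also identifies an obstacle. When several patterns apply to a permitted request, the learner cannot tell which one was responsible. We call the number of patterns that apply to a request its *ambiguity*. For a single policy DFA, a learner that could choose requests of ambiguity one would simply run Angluin's L* algorithm [1].

In this article, we ask how far the framework extends to conjunctions. We consider policies with $c$ clauses, each a policy DFA, that permit a request when every clause accepts one of its patterns. Every union of conjunctive rules has this form. We assume that the learner can choose the patterns of a request, for instance by creating test entities. This is a stronger assumption than the fixed system graph of [9], and our algorithms rely on it. Even with this freedom, requests of low ambiguity are not enough. Suppose each clause reaches at most $w$ states on words of any one length, and ambiguity is limited to $q$. Our upper and lower bounds are both governed by

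$$\left(1-e^{-q/w}\right)^{-c}.$$

For $c=\lceil w^\gamma\rceil$ with $0<\gamma\le 1$, and hypotheses that are polynomial-size conjunctions of DFAs, learning changes from superpolynomial to polynomial at $q=(1+o(1))\,w\ln c$.

Our contributions are organized as follows. After discussing earlier work (Section 2), we define conjunctive policies (Section 3) and the learning architecture (Section 4). We first treat the simpler case of unrestricted ambiguity, where all clauses can be learned deterministically at nearly the cost of learning each in isolation (Section 5). We then give a learner for bounded ambiguity (Section 6). Finally, we prove the lower bound and derive the threshold (Section 7). Our results are theoretical, and we report no experiments.

## 2 BACKGROUND AND RELATED WORK

We first place our results among earlier ones, and then state the two facts that our proofs borrow.

*Policy Mining and Inference.* ReBAC miners handle conjunctive rules, but they take the authorizations as input [6]. Lei and Tripunitara [10] study the hardness of learning access control policies from random examples. Barceló and Romero [5] study fitting conjunctive regular path queries to given examples. The work closest to ours is [9], which treats one clause on a fixed graph.

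*Learning Conjunctions.* Angluin [2] learns monotone DNF, and dually monotone CNF, by greedily modifying counterexamples. Section 5 uses a lazy form of that greedy step. Applied directly, her algorithm has one variable for each of exponentially many patterns. Learners for conjunctive database queries [14] concern queries whose paths are written out. Caulfield and Seshia [7] learn a Cartesian product by running one learner per coordinate and fixing the other coordinates. Our requests have no coordinates: one pattern may satisfy many clauses, and the learner is not told which. Labeling a set positive when it meets each of several regions also appears in generalized multiple-instance learning [13].

*Model Learning.* On requests of ambiguity one, a conjunctive policy is an intersection of DFAs. Under cryptographic assumptions, such intersections cannot be predicted in polynomial time with membership queries [4]. Our algorithms avoid that barrier by using ambiguous requests. Our lower bound follows Angluin's method of approximate fingerprints [3], whose hard languages also consist of blocks with two compared halves. Her bound concerns equivalence queries alone. To handle access requests, we combine her method with simple tabulation hashing and an ordering argument in the style of Pătraşcu and Thorup [11]. To our knowledge, neither polynomial learnability of these policies nor any bound on the required ambiguity was previously known.

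### 2.1 Background on L* and Harris's Inequality

Throughout, L* means the version of Rivest and Schapire.

**Lemma 1 (Properties of L\* [1, 12]).** *Suppose that all answers given to L\* are correct for a regular language over $L$, and that counterexamples have length at most $N$.*

1. *L\* is deterministic and keeps a set of access words, initially the empty word alone. For any two access words $u,u'$, it knows a suffix $z$ such that $uz$ and $u'z$ received different membership answers.*
2. *Each conjecture has one state per access word, and each counterexample leads to a new access word.*
3. *While it has at most $m$ access words, it has used $O(|L|m^2+m\log(N+1))$ membership queries and time polynomial in $m$, $|L|$ and $N$.*

In particular, a language with an $n$-state DFA causes at most $n-1$ counterexamples.

**Lemma 2 (Harris's Inequality [8]).** *Let $D$ contain each element of a finite set independently with probability $p$. If events $\mathcal E_1,\dots,\mathcal E_t$ are preserved by adding elements to $D$, then $\Pr[\bigcap_i\mathcal E_i]\ge\prod_i\Pr[\mathcal E_i]$.*

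## 3 CONJUNCTIVE POLICIES AND THEIR DFA REPRESENTATION

Let $L$ be the set of relationship labels and $N$ the maximum pattern length. The set $\mathcal R$ of *patterns* consists of the nonempty words over $L$ of length at most $N$. A pattern *applies* to a request $\langle u,r\rangle$ if it labels a path from $u$ to $r$ in the system graph. We identify a request with the set $S\subseteq\mathcal R$ of patterns that apply to it. Its *ambiguity* is $|S|$.

*Definition 1 (Conjunctive Policy).* A conjunctive policy is a nonempty list $\Phi=(A_1,\dots,A_c)$ of *clauses* $A_i\subseteq\mathcal R$. It permits $S$ if $S\cap A_i\neq\emptyset$ for every $i$, and denies $S$ otherwise. We write $n_i$ for the number of states of the minimal DFA of $A_i$, and $n=\sum_i n_i$.

The case $c=1$ is the model of [9]. Every monotone policy that denies $\emptyset$ is conjunctive: take as clauses the complements of its maximal denied sets. This form can be much longer or much shorter than a list of rules, and all our bounds refer to the clause form.

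*Definition 2 (Width).* The *residual* of a clause $A$ after a word $x$ is $\{z: xz\in A\}$. The *width* of $A$ is the largest number of distinct residuals after words of one common length.

Residuals are the states of the minimal DFA. A clause of width $w$ therefore has between $w$ and $Nw+2$ states.

*Example 1 (The Elgg Policy).* Let $B$ be the set of single-pattern rules. Let $\phi$ express "friend of the comment's author" and $\psi$ express "friend of the post's author". The full policy has the two clauses $B\cup\{\phi\}$ and $B\cup\{\psi\}$.

*Example 2 (Succinctness).* Let $A_i=\{xy: x,y\in\{0,1\}^c,\ x_i=y_i\}$ for $1\le i\le c$. Each clause has width two. The request $\{xy\}$ is permitted exactly when $x=y$. Hence a rule list needs at least $2^c$ rules, and a single DFA needs at least $2^c$ states even for requests of ambiguity one.

## 4 BLACK-BOX LEARNING ARCHITECTURE

As in [9], a learner reaches the system through a mapper and consults an equivalence oracle. It knows $L$ and $N$.

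*Definition 3 (Access Request).* The learner chooses $S\subseteq\mathcal R$ and is told whether $\Phi$ permits $S$. A *$q$-bounded mapper* accepts only sets with $|S|\le q$.

A mapper can realize $S$ by joining a fresh user to a fresh resource with one internally disjoint path per pattern. It can also use an existing request with exactly these patterns. Words outside $\mathcal R$ belong to no clause, so our learners drop them from any set they submit.

*Definition 4 (Equivalence Query).* The learner submits a nonempty list of DFAs, read as a conjunctive policy on $\mathcal R$. The *size* of this hypothesis is its total number of states. The oracle either confirms that it agrees with $\Phi$ on all subsets of $\mathcal R$, which ends the run, or returns a set $T$ on which they differ. The counterexample $T$ is *minimal* if they agree on all proper subsets of $T$.

When both policies have one clause, a minimal counterexample is a single pattern, as in [9]. In general, a minimal counterexample that $\Phi$ permits has at most $c$ patterns. Indeed, keeping one pattern per clause leaves a set that $\Phi$ permits and the hypothesis still denies.

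*Definition 5 (Context).* A *context* is a set $X$ that $\Phi$ denies. Its *open clauses* and its *language* are

$$K(X)=\{i: X\cap A_i=\emptyset\},\qquad I(X)=\bigcap_{i\in K(X)}A_i .$$

The set $K(X)$ is nonempty, and

$$X\cup Y\text{ is permitted}\iff Y\cap A_i\ne\emptyset\text{ for all }i\in K(X).\tag{1}$$

In particular, $X\cup\{\phi\}$ is permitted exactly when $\phi\in I(X)$.

## 5 LEARNING USING AN UNRESTRICTED MAPPER

The learner maintains *tracks* $1,\dots,t$, each consisting of a context $X_j$ and a copy of L*. It cannot afford to learn $I(X_j)$, whose DFA may be exponentially large. Instead, it adds to the context every pattern that receives a negative answer. All answers then remain true of each individual open clause.

The procedure Test$(j,Y)$ submits $X_j\cup Y$. If this is permitted, it returns 1. Otherwise, it sets $X_j\leftarrow X_j\cup Y$ and returns 0.

**ALGORITHM 1: Learning a Conjunctive Policy**

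1. Open a track with context $\emptyset$.
2. Run L* on each track $j$ until it has a conjecture $H_j$. Answer each membership query $\phi$ by Test$(j,\{\phi\})$.
3. Submit $(H_1,\dots,H_t)$. Stop if it is equivalent. Otherwise, let $T$ be the counterexample.
4. If the hypothesis denies $T$, choose $j$ such that $H_j$ accepts no pattern of $T$. While $|T|>1$, divide $T$ into halves $T'$ and $T''$, and keep $T'$ if Test$(j,T')=1$ and $T''$ otherwise. Give the remaining pattern to track $j$ as a counterexample, and go to Step 2.
5. If the hypothesis permits $T$, choose for each $j$ a pattern $\phi_j\in T$ accepted by $H_j$. Call Test$(j,\{\phi_j\})$ for $j=1,\dots,t$, stopping at the first answer 0, and give that $\phi_j$ to track $j$ as a counterexample. If all answers are 1, open a new track with context $\{\phi_1,\dots,\phi_t\}$. Go to Step 2.

**Lemma 3 (Track Invariant).** *At all times, the sets $K(X_j)$ are nonempty and pairwise disjoint. Every answer and counterexample given to track $j$ is correct for every $A_i$ with $i\in K(X_j)$.*

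*Proof.* A context is only ever enlarged to a denied set, so $K(X_j)$ can only shrink and stays nonempty. An answer 1 for $\phi$ means $\phi\in I(X_j)$. An answer 0 puts $\phi$ into $X_j$, so $\phi$ lies in no clause that remains open. Both facts persist as $K(X_j)$ shrinks. This covers membership answers and the counterexamples of Step 5.

In Step 4, $\Phi$ permits $T$, so $T\neq\emptyset$. Each halving keeps $X_j\cup T$ permitted. The last pattern therefore lies in $I(X_j)$, while $H_j$ rejects it.

A new context is a subset of the denied set $T$, so it is denied. It contains $\phi_j\in I(X_j)$ for every existing track $j$. Hence none of its open clauses is open in an existing track. □

**Theorem 1 (Learning with Unrestricted Ambiguity).** *With an unrestricted mapper and arbitrary counterexamples, Algorithm 1 learns every conjunctive policy using at most $n$ equivalence queries and*

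$$O\Big(|L|\sum_i n_i^2+n\big(c+N\log(|L|+1)\big)\Big)$$

*access requests. It is deterministic and needs no bound on $c$ or $n$. Its time is polynomial in $n$, $|L|$, $N$ and the size of the largest counterexample.*

*Proof.* At any moment, choose $i(j)\in K(X_j)$ for each track. By Lemma 3, these indices are distinct, and the history of track $j$ is a valid partial run of L* on $A_{i(j)}$. Lemma 1 bounds its membership queries, and it has received at most $n_{i(j)}-1$ counterexamples.

Each failed equivalence query delivers a counterexample or opens a track. There are thus at most $\sum_j(n_{i(j)}-1)+(t-1)\le n-1$ failures. Each costs at most $\max(c,\lceil\log_2|T|\rceil)$ further requests, and $|T|\le(|L|+1)^N$. All remaining work is polynomial. □

Since Algorithm 1 accepts arbitrary counterexamples, it also works with a sampling oracle like that of [9, Section 7.3], by the standard conversion [1].

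**Corollary 1 (Randomized Equivalence Oracle).** *Let $\mu$ be a distribution on the requests of a known system graph, and let $0<\varepsilon,\delta<1$. With an unrestricted mapper, the equivalence queries of Algorithm 1 can be replaced by $O((n/\varepsilon)\log(2n/\delta))$ requests drawn from $\mu$. With probability at least $1-\delta$, the result has error at most $\varepsilon$ under $\mu$.*

*Proof.* Test the $j$th hypothesis on $\lceil\varepsilon^{-1}\ln(2j^2/\delta)\rceil$ fresh samples. Use any misjudged sample as a counterexample, and stop if there is none. A hypothesis with error above $\varepsilon$ passes with probability at most $\delta/(2j^2)$, and these probabilities sum to less than $\delta$. At most $n$ hypotheses are tested. □

## 6 LEARNING USING A BOUNDED MAPPER

A context in Algorithm 1 collects every negative answer on its track. We now keep contexts below $c$ patterns and use larger requests only to separate open clauses. In this section, the learner knows that $\Phi$ has at most $c$ clauses, each of width at most $w$, where $w\ge2$. Counterexamples are minimal, and $q>2c$. Put

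$$m=Nw^2+2,\qquad \theta=\left(1-e^{-(q-2c)/(w+1)}\right)^c .$$

### 6.1 Splitting a Context

*Definition 6 (Split).* A *split* of a context $X$ is a set $Y$ such that $Y\cap I(X)=\emptyset$ and $X\cup Y$ is permitted.

**Lemma 4 (Refinement).** *Given a split $Y$ of $X$, one can find $\phi\in Y$ such that $X\cup\{\phi\}$ is a context with fewer open clauses than $X$. This takes $|Y|$ requests, each contained in $X\cup Y$.*

*Proof.* Go through $Y$, deleting each element whose removal leaves $X\cup Y$ permitted. Some element $\phi$ remains because $X$ is denied. Since $\phi$ could not be deleted, it belongs to an open clause of $X$. Since $\phi\notin I(X)$, the set $X\cup\{\phi\}$ is denied. □

The next lemma shows that when L* finds too many states for $I(X)$, its observations contain a small split.

**Lemma 5 (Finding a Split).** *Suppose L\*, run on $I(X)$, has $m$ access words. There is a randomized polynomial-time trial that finds a split $Y$ of $X$ with probability at least $\theta/q$. It submits at most one request, $X\cup Y$, with $|Y|\le q-c$.*

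*Proof.* The access words have distinct residuals in $I(X)$. At most one is empty, and at most one is longer than $N$. Hence some $w^2$ of them have the same length. Let $E$ be the set of unordered pairs of these $w^2$ words. For $e=\{u,u'\}\in E$ with distinguishing suffix $z$, let $y_e$ be the one of $uz,u'z$ that is outside $I(X)$.

For $i\in K(X)$, put $E_i=\{e\in E: y_e\in A_i\}$. One of $uz,u'z$ lies in $I(X)\subseteq A_i$. So if $u$ and $u'$ have the same residual in $A_i$, both words lie in $A_i$ and $e\in E_i$. The $w^2$ words fall into at most $w$ residual classes of $A_i$. By convexity,

$$|E_i|\ge w\binom w2=\frac{|E|}{w+1}.$$

Form $D\subseteq E$ by including each pair independently with probability $p=\min(1,(q-2c)/|E|)$. If $|D|\le q-c$, submit $X\cup Y$ for $Y=\{y_e:e\in D\}$. Let $\mathcal E$ be the event that $D$ meets $E_i$ for every $i\in K(X)$. By (1), $Y$ is a split exactly when $\mathcal E$ holds.

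If $p=1$, then $\mathcal E$ is certain. Otherwise, $D$ misses a given $E_i$ with probability at most $e^{-(q-2c)/(w+1)}$, and Lemma 2 applies. In both cases, $\Pr[\mathcal E]\ge\theta$.

It remains to bound $|D|$ given $\mathcal E$. When $\mathcal E$ holds, call $e\in D$ *essential* if $D\setminus\{e\}$ misses some $E_i$. An essential pair is the only member of $D$ in some $E_i$, so there are at most $c$ of them. For a fixed $e$, independence gives

$$\Pr\big[e\in D\text{ and }D\setminus\{e\}\text{ meets every }E_i\big]\le p\Pr[\mathcal E].$$

Summing over $e$ yields $\mathbb E\big[|D|\bigm|\mathcal E\big]\le c+p|E|\le q-c$. By Markov's inequality,

$$\Pr\big[|D|\le q-c\bigm|\mathcal E\big]\ge1-\frac{q-c}{q-c+1}\ge\frac1q.\qquad\square$$

### 6.2 Learner Methodology and Complexity

To *refine* track $j$ with a split, apply Lemma 4, add the resulting pattern to $X_j$, and restart the track's copy of L*.

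**ALGORITHM 2: Learning with a $q$-Bounded Mapper.** Run Algorithm 1 with three changes.

1. Test$(j,\{\phi\})$ never enlarges $X_j$, so it answers membership in $I(X_j)$.
2. In Step 4, instead of halving, test each $\phi\in T$. If some $\phi$ lies in $I(X_j)$, give it to track $j$ as a counterexample. Otherwise, $T$ is a split, and track $j$ is refined with it.
3. As soon as a track has $m$ access words, repeat the trial of Lemma 5 until it yields a split, and refine the track.

**Theorem 2 (Learning with Bounded Ambiguity).** *Let $w\ge2$ and $q>2c$, and suppose counterexamples are minimal. Given $c$ and $w$, Algorithm 2 learns every policy with at most $c$ clauses of width at most $w$ through a $q$-bounded mapper. It asks at most $c^2m$ equivalence queries, each of size less than $cm$. Its expected number of access requests is at most*

$$\mathrm{poly}(w,c,|L|,N)+2c^2q\left(1-e^{-(q-2c)/(w+1)}\right)^{-c},$$

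*and its expected time is $\mathrm{poly}(w,c,|L|,N,q)/\theta$.*

*Proof.* Refinement shrinks $K(X_j)$ and leaves it nonempty. New tracks are opened as in Lemma 3. The sets $K(X_j)$ therefore stay nonempty and pairwise disjoint, and there are at most $c$ tracks.

We claim that $|X_j|+|K(X_j)|\le c$. This holds for the first track, and refinement preserves it. A track opened beside $t$ others has at most $t$ patterns in its context. Its open clauses avoid $t$ disjoint nonempty sets, so there are at most $c-t$ of them. This proves the claim, and so $|X_j|\le c-1$. Every request adds to a context one pattern, at most $c$ patterns of a counterexample, or at most $q-c$ patterns from Lemma 5. Its ambiguity is thus at most $q$.

Each track is refined at most $c-1$ times, so there are at most $c^2$ runs of L*. Within a run, the context is fixed and all answers are correct for $I(X_j)$. A run stops by the time it has $m$ access words. It therefore receives at most $m-1$ counterexamples, has conjectures with fewer than $m$ states, and has polynomial cost.

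Every failed equivalence query delivers a counterexample or starts a new run. This gives at most $c^2m$ equivalence queries, each followed by at most $c$ calls to Test. Finally, each of the fewer than $c^2$ refinements takes at most $q/\theta$ trials in expectation and at most $q$ further requests. □

## 7 LOWER BOUND FOR BOUNDED MAPPERS

We now show that the exponential term in Theorem 2 is unavoidable. The clauses of the hard policies are independent random supersets of one fixed language $P$. A request of low ambiguity that avoids $P$ is almost always denied. At the same time, no small hypothesis can describe $P$.

### 7.1 The Adversary

**Lemma 6 (Default Answers).** *Let $A$ be a random subset of $\mathcal R$ that always contains a fixed set $P$, and let $\beta>0$. Suppose that:*

1. *every $S\subseteq\mathcal R\setminus P$ with $|S|\le q$ meets $A$ with probability at most $\beta$; and*
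2. *every DFA with at most $s$ states that accepts all of $P$ accepts some $\phi\in\mathcal R$ with $\Pr[\phi\in A]\le\beta/s$.*

*Consider any randomized learner with a $q$-bounded mapper and hypotheses of size at most $s$. There are a policy with $c$ clauses from the support of $A$ and an oracle returning minimal counterexamples on which the learner makes at least $\beta^{-c}/2$ queries in expectation.*

*Proof.* Let the clauses of $\Phi$ be $c$ independent copies of $A$. We assign each query a *default answer* that does not depend on $\Phi$ and is wrong with probability at most $\beta^c$.

*Access requests.* If $S$ meets $P$, the default answer is "permit", which is always correct. Otherwise it is "deny". This is wrong only if $S$ meets all $c$ clauses, which has probability at most $\beta^c$.

*Equivalence queries.* Let the hypothesis be $(H_1,\dots,H_t)$, so $t\le s$. If some $H_j$ rejects some $\phi\in P$, the default answer is $\{\phi\}$. It is always a counterexample, and it is minimal because both policies deny $\emptyset$.

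Otherwise, take for each $H_j$ the pattern $\phi_j$ given by condition 2. The default answer is a minimal subset $T$ of $\{\phi_1,\dots,\phi_t\}$ that the hypothesis permits. It meets a given clause with probability at most $t\beta/s\le\beta$. So $\Phi$ denies $T$ except with probability $\beta^c$. In that case $T$ is a minimal counterexample, since both policies deny its proper subsets.

The oracle gives the default answer whenever it is correct, and any valid answer otherwise. Fix the learner's random choices. The queries it asks when given default answers then form a fixed sequence. The first $\tau$ default answers are all correct with probability at least $1-\tau\beta^c$, and none of them ends the run. The expected number of queries is therefore at least

$$\sum_{\tau\ge0}\max(0,\,1-\tau\beta^c)\ge\frac{\beta^{-c}}2 .$$

Averaging over the learner's random choices and then fixing $\Phi$ proves the lemma. □

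### 7.2 The Hard Policies

For the clauses below, a union bound gives $\beta\approx q/w$, which says nothing once $q\ge w$. To reach $w\ln c$, we must show that the learner cannot arrange its patterns to do noticeably better than independent guesses.

**Lemma 7 (Avoiding Sparse Equations).** *Let $\mathcal F$ be a set of at most $q$ linear forms. Each form has between $1$ and $r$ variables, with coefficients $\pm1$. Let the variables be independent and uniform in $\mathbb Z_k$, and suppose $d=2r\,q^{1-1/r}<k$. Then*

$$\Pr[\text{no form in }\mathcal F\text{ vanishes}]\ge e^{-|\mathcal F|/(k-d)}.$$

*Proof.* We use induction on $|\mathcal F|$; the empty case is trivial. Let $v$ be the number of variables that occur. Let $Z$ be one that occurs in the fewest forms, say $\Delta\ge1$ of them.

Counting occurrences gives $\Delta\le rq/v$. A form containing $Z$ is determined by the sign of $Z$ and by $r-1$ slots, each empty or holding another signed variable. Hence also $\Delta\le2(2v)^{r-1}$. Combining the two bounds,

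$$\Delta^r\le(rq/v)^{r-1}\cdot2(2v)^{r-1}=2(2rq)^{r-1}\le d^{\,r}.$$

By induction, the forms without $Z$ are all nonzero with probability at least $e^{-(|\mathcal F|-\Delta)/(k-d)}$. Condition on any values of the other variables. Each form containing $Z$ vanishes for exactly one value of $Z$. So none of them vanishes with probability at least

$$1-\Delta/k\ge e^{-\Delta/(k-\Delta)}\ge e^{-\Delta/(k-d)}.$$

Multiplying the two bounds completes the induction. □

**Theorem 3 (Lower Bound).** *Let $k,g\ge2$ and $c,q\ge1$ be integers with $d=4g\,q^{1-1/(2g)}<k$. Consider the policies with $c$ clauses in either of these settings:*

- *(a) $k$ labels, $N=2g^2$, and width at most $k+1$;*
- *(b) two labels, $N=2g^2k$, and width at most $2k+1$.*

*Every randomized learner for these policies that uses a $q$-bounded mapper and hypotheses of size at most $k^{g-1}$ makes at least*

$$\frac12\left(1-e^{-q/(k-d)}\right)^{-c}$$

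*queries in expectation in the worst case, counting both kinds of query. This holds even with minimal counterexamples and unlimited computation.*

*Proof.* We begin with (a). Let $L=\{0,\dots,k-1\}$. For $1\le j,t\le g$ and $l\in L$, let $Z(j,t,l)$ be independent and uniform in $\mathbb Z_k$. Define

$$h_j(l_1\cdots l_g)=\sum_{t=1}^gZ(j,t,l_t).$$

Write a pattern of length $N$ as $x_1y_1\cdots x_gy_g$ with $x_j,y_j\in L^g$, and call $x_jy_j$ its $j$th *block*. Among the patterns of length $N$, let

$$P=\{x_j=y_j\text{ for all }j\},\qquad A=\{h_j(x_j)=h_j(y_j)\text{ for all }j\}.$$

Clearly $P\subseteq A$. We apply Lemma 6 with $s=k^{g-1}$ and $\beta=1-e^{-q/(k-d)}$.

*Width.* Consider prefixes of one length. The residual is empty if the length exceeds $N$ or a completed block violates its equation. Otherwise, it is determined by the partial sum of $h_j(x_j)-h_j(y_j)$ in the current block. So the width is at most $k+1$.

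*Condition 1.* If $x_j\ne y_j$, then after cancellation $h_j(x_j)-h_j(y_j)$ is a form with between $2$ and $2g$ variables and coefficients $\pm1$. Let $S\subseteq\mathcal R\setminus P$ with $|S|\le q$. For each pattern of length $N$ in $S$, choose a block with $x_j\neq y_j$ and take its form. If none of these forms vanishes, then $S$ misses $A$. By Lemma 7 with $r=2g$, this has probability at least $1-\beta$.

A pattern with exactly one unequal block lies in $A$ with probability $1/k$. Condition 1 therefore also shows that $\beta\ge1/k$.

*Condition 2.* Let $H$ be a DFA with at most $s<k^g$ states that accepts all of $P$. We choose $x_j\ne y_j$ for $j=1,\dots,g$ so that

$$x_1y_1\cdots x_jy_j\quad\text{and}\quad y_1y_1\cdots y_jy_j$$

lead $H$ to the same state. Suppose this holds for $j-1$. Among the $k^g$ words of length $g$, two distinct words $x_j,y_j$ lead from that common state to one state. Appending $y_j$ to both gives the claim for $j$.

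Since $H$ accepts $y_1y_1\cdots y_gy_g\in P$, it accepts $\phi=x_1y_1\cdots x_gy_g$. Different blocks use independent variables, so

$$\Pr[\phi\in A]=k^{-g}=\frac1{ks}\le\frac\beta s .$$

Lemma 6 now gives (a).

For (b), encode label $l$ as $1^l0^{k-l}$, and replace $P$ and $A$ by their encodings. A label is known as soon as its first 0 is read. Among prefixes of one length, a nonempty residual is thus determined by the partial sum over the labels known so far, and by whether the current codeword has shown a 0. The width is at most $2k+1$.

Condition 1 persists because words that are not encodings never lie in $A$. Condition 2 persists because a DFA over $\{0,1\}$, read one codeword at a time, is a DFA over $L$ with the same states. □

*Remark 1 (Scope of the Lower Bound).* Theorem 3 also covers learners confined to any fixed system graph whose requests have ambiguity at most $q$, with the oracle of Definition 4. The difficulty is not one of identifiability when $q\ge c$: two inequivalent policies with at most $c$ clauses differ on a set of at most $c$ patterns. Some restriction on hypotheses is necessary, since majority-vote hypotheses of unlimited size learn any finite class with logarithmically many equivalence queries [2].

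### 7.3 The Threshold

We say that a learner has *polynomial hypotheses* if, for some constant integer $a$, its hypotheses have size at most $(wc|L|N)^a$ on policies with at most $c$ clauses of width at most $w$. Algorithm 2 is such a learner.

**Theorem 4 (Sharp Threshold).** *Fix $0<\gamma\le1$ and $0<\varepsilon<1$, and let $c=\lceil w^\gamma\rceil$. Consider learning policies with at most $c$ clauses of width at most $w$, using a $q$-bounded mapper and minimal counterexamples.*

1. *For $q=\lceil(w+1)\ln c\rceil+2c=(1+o(1))\,w\ln c$, Algorithm 2 runs in expected time polynomial in $w$, $|L|$ and $N$.*
2. *For $q\le(1-\varepsilon)\,w\ln c$ and large $w$, every learner with polynomial hypotheses needs at least $\frac12\exp(c^{\varepsilon/2})$ expected queries on some such policy. This holds with $w-1$ labels and a constant $N$ that depends only on $a$.*
3. *For $q\le(1-\varepsilon)\frac w2\ln c$, the same lower bound holds with two labels and $N=O(w)$.*

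*Proof.* For part 1, we have $e^{-(q-2c)/(w+1)}\le1/c$ and $c\ge2$. Hence $\theta\ge(1-1/c)^c\ge1/4$, and Theorem 2 applies.

For part 2, use Theorem 3(a) with $k=w-1$. For part 3, use Theorem 3(b) with $k=\lfloor(w-1)/2\rfloor$. In both cases, take $g=3a+2$. For large $w$, hypotheses have size at most $(4g^2w^3)^a\le k^{g-1}$.

Since $q\le w\ln w$, we have $d=O\big((w\ln w)^{1-1/(2g)}\big)=o(k)$. Thus $q/(k-d)\le(1-\varepsilon/2)\ln c$ for large $w$. The expected number of queries is then at least

$$\tfrac12\left(1-c^{-1+\varepsilon/2}\right)^{-c}\ge\tfrac12\exp\left(c^{\varepsilon/2}\right).\qquad\square$$

The two bounds also determine the exponent when the number of clauses is fixed.

**Corollary 2 (Fixed Number of Clauses).** *Fix $c$, let $4c\le q\le w$, and suppose counterexamples are minimal. With a $q$-bounded mapper, every learner with polynomial hypotheses needs $\Omega((w/q)^c)$ expected queries on some policy with $c$ clauses of width at most $w$. Algorithm 2 uses $\mathrm{poly}(w,|L|,N)+O(q\,(w/q)^c)$ expected queries, where the degree of the polynomial does not depend on $c$.*

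*Proof.* For the lower bound, choose $k$ and $g$ as in Theorem 4(2), and use $1-e^{-x}\le x$ and $d=o(k)$. For the upper bound, $x=(q-2c)/(w+1)$ satisfies $q/(2w+2)\le x\le1$. Hence $1-e^{-x}\ge x/2\ge q/(4w+4)$, and Theorem 2 applies. □

## 8 CONCLUSION

Black-box learning of ReBAC policies extends to conjunctions of policy DFAs in polynomial time, provided that the learner can choose the patterns of its requests. For polynomial hypotheses and $c=\lceil w^\gamma\rceil$ clauses of width $w$, with $0<\gamma\le1$, an ambiguity of $(1+o(1))\,w\ln c$ is both necessary and sufficient. Requests with many patterns are the source of uncertainty when learning one DFA, but they are what allows a learner to separate several.

Three questions remain open. With two labels, our bounds on the threshold differ by a factor of two. Our learner at the threshold is randomized, and we do not know whether a deterministic one attains the same constant. Finally, applications may forbid some combinations of relationships, and it would be useful to know which such constraints preserve learnability.
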